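# The Least Number of Infeasible Stationary Points of Smooth Exact Penalty Functions for Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalty model PenC of Xiao, Liu and Yuan replaces the orthogonality constraints on an $n\times p$ matrix by a compact convex constraint. It creates infeasible stationary points, which are strict saddles when the penalty parameter is large. We ask how many such points an exact penalty function must have. For $p\ge3$ and $n>p(p+1)/2$, the answer is exactly $\lfloor\log_2p\rfloor+1$. The minimum is attained, for every objective, by letting the parameter of PenC vary away from the feasible set. If the saddles must be nondegenerate, the minimum is $2^p-1$, whereas PenC with a constant parameter has at least $3^p-2^p$. If the strict saddle property is given up, an explicit penalty has a single infeasible stationary point.

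**Keywords** orthogonality constraint, Stiefel manifold, exact penalty function, strict saddle

**Mathematics Subject Classification (2020)** 90C26, 90C30, 57R70, 58E05

## 1 Introduction

This paper concerns the problem

$$\min_{X\in\mathbb R^{n\times p}} f(X)\qquad\text{s.t.}\quad X^\top X=I_p,\tag{1.1}$$

whose feasible set is the Stiefel manifold $\mathcal S=\mathcal S_{n,p}$.

**Assumption 1 (blanket assumption)** *$f$ is three times continuously differentiable, $n>p$, and a radius $K>\sqrt p$ is fixed.*

Let $\Phi(A)=(A+A^\top)/2$ and

$$\tilde h(X)=f(X)-\tfrac12\left\langle\Phi(\nabla f(X)^\top X),X^\top X-I_p\right\rangle,\qquad P_0(X)=\tfrac14\|X^\top X-I_p\|_F^2 .$$

The model PenC [21], with a ball as its convex constraint, is

$$\min_{X\in\mathcal B_K}\ h(X):=\tilde h(X)+\beta P_0(X),\qquad \mathcal B_K=\{X:\|X\|_F\le K\}.\tag{1.2}$$

Theorem 1 of [21] leaves room for infeasible stationary points. Theorem 2 of [21] shows that, for large $\beta$, none of them is second-order stationary. This matters because first-order methods almost never converge to strict saddles [13]. We study how many of these points are forced by the passage from $\mathcal S$ to a convex set, and how many are due to the particular formula (1.2).

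### 1.1 Existing results

The function $h$ first appeared as a merit function in [7]. Later smooth penalties include ExPen [20], whose infeasible stationary points are also shown to be strict saddles, and the models analyzed in [8, 11, 22], which are exact near the feasible set. These works locate or exclude infeasible stationary points. We know of no result on their least number. Control theory has long recognized that topology forces unwanted equilibria [19, 12].

The closest results belong to topology. Takens [17] reduced the number of critical points of a function by merging them inside balls; see also [5, 16]. These constructions do not require a negative Hessian eigenvalue at the merged points.

Arkowitz and Strom [1] studied how many times one must attach a cone on a suspension to make a space contractible. They observed that if $m$ steps suffice, then all $2^m$-fold cup products vanish (remarks after their Theorem 3.3). They also bounded the number of steps by grouping cells dyadically (their Proposition 3.5). Both counting ideas are used below. Our contribution is to connect them with strict saddles, and to realize the upper bound by a smooth function on the given space $\mathbb R^{n\times p}$, with no additional variables. The realization uses the embedding argument of Stallings and Wall [18].

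### 1.2 Contributions

For $p\ge3$ and $n>p(p+1)/2$ we obtain the following sharp counts. Exactness is defined in Section 2.1.

| Class of penalty functions | Least number of infeasible stationary points |
|---|---|
| Exact | $1$ |
| Exact, all such points strict saddles | $\lfloor\log_2p\rfloor+1$ |
| Exact, all such points nondegenerate | $2^p-1$ |
| PenC with large constant $\beta$, all such points nondegenerate | $3^p-2^p$ |

The second row is the main result. The first three minima are attained for every $f$ by functions

$$h_b(X)=\tilde h(X)+b(X)P_0(X),\tag{1.3}$$

where $b$ is positive and equals the constant $\beta$ near $\mathcal S$. Thus the model coincides with PenC near the feasible set. The infeasible stationary points of these functions do not depend on $f$.

All the Kohn–Sham instances in Table 2 of [21] satisfy our condition on $(n,p)$. For $(n,p)=(12279,67)$, the four numbers are $1$, $7$, about $1.5\times10^{20}$, and about $9\times10^{31}$.

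### 1.3 Organization

Section 2 contains the definitions and the tools we quote. Section 3 proves the lower bounds. Section 4 constructs the penalty with one infeasible stationary point, and Section 5 constructs those with strict saddles. Section 6 concludes.

### 1.4 Notation

A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue. A stationary point is *nondegenerate* if its Hessian is invertible. A manifold of stationary points is nondegenerate if the kernel of the Hessian is its tangent space. The polar factor of a full-rank $X$ is $\mathrm{orth}(X)$.

Unless stated otherwise, homology and cohomology have coefficients in $\mathbb Z_2$. We write $\mathrm{cup}(A)$ for the largest number of positive-degree cohomology classes of $A$ with nonzero product. Simply connected spaces are understood to be connected. A *domain* is a compact smooth submanifold of codimension zero. Cutoff functions are smooth and take values in $[0,1]$.

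## 2 Preliminaries

### 2.1 Exact penalty functions

**Definition 1** *A $C^2$ function $g$ on $\mathcal B_K$ is an exact penalty for (1.1) if the following hold.*

- *(E1) $g=f$ on $\mathcal S$, and a feasible point is first-order (second-order) stationary for $g$ if and only if it is so for (1.1).*
- *(E2) $g(X)>\max_{\mathcal S}g$ for every rank-deficient $X\in\mathcal B_K$.*
- *(E3) The problem $\min_{\mathcal B_K}g$ has no KKT point on $\partial\mathcal B_K$.*

*It is second-order exact if, in addition, every infeasible stationary point is a strict saddle.*

For large $\beta$, PenC has all these properties; compare Lemmas 1 and 3 and Theorem 2 of [21]. A second-order exact penalty has the same global minimizers as (1.1). Our lower bounds do not use (E1).

Under (E3), each boundary point has a strictly inward descent direction. A partition of unity then gives a $C^1$ vector field that points inward on $\partial\mathcal B_K$, equals $-\nabla g$ near the stationary points, and strictly decreases $g$ away from them. We call its forward flow the *descent flow*. It allows Morse theory to be applied on $\mathcal B_K$ without boundary terms.

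### 2.2 Topological tools

We use the following published results.

- **(T1)** [2] The ring $H^*(\mathcal S)$ has $p$ classes of positive degree whose square-free monomials form a basis. Hence $\dim H^*(\mathcal S)=2^p$ and $\mathrm{cup}(\mathcal S)\ge p$.
- **(T2)** [4] Let $c<c'$ be regular values, and consider the stationary points between these levels. The total dimension of $H_*(\{g\le c'\},\{g\le c\})$ is at most their number if they are all nondegenerate. If $g$ is smooth and they form a nondegenerate manifold $Z$ on one level, it equals $\dim H_*(Z)$.
- **(T3)** [3, Ch. III] If $\mathbb Z_2^n$ acts smoothly on a compact manifold $Z$ with finitely many fixed points, their number is at most $\dim H_*(Z)$.
- **(T4)** [14, Thm. 5.4] Suppose a Morse function on a compact cobordism has just two critical points, of indices $0$ and $1$, joined by exactly one trajectory of a gradient-like field. Then it agrees near the boundary with a function that has no critical points.
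- **(T5)** [14, Thm. 9.1] A compact simply connected cobordism of dimension at least $6$, with simply connected ends and zero integral homology relative to one end, is a product.
- **(T6)** [10] A compact polyhedron in Euclidean space has arbitrarily small smooth regular neighborhoods. These are domains that deformation retract onto it. By general position, their boundaries are simply connected if the polyhedron is simply connected and has codimension at least $3$.
- **(T7)** [9, Prop. 4C.1] A simply connected finite complex whose integral homology is zero above degree $k$ and free in degree $k$ is homotopy equivalent to a compact polyhedron of dimension at most $k$.

### 2.3 Motivation

Since $\nabla P_0(X)=X(X^\top X-I_p)$, the stationary points of $P_0$ form the manifolds

$$\mathcal P_k=\{X:\ X\text{ has }k\text{ singular values }1\text{ and }p-k\text{ singular values }0\},\qquad 0\le k\le p.$$

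Each is an orbit of $O(n)\times O(p)$, on which $P_0=(p-k)/4$ and $\tilde h=f$. At the point $\begin{pmatrix}I_k&0\\0&0\end{pmatrix}$, the Hessian of $P_0$ in a direction $D$ with corresponding blocks $D_{ij}$ is $2\|\Phi(D_{11})\|_F^2-\|D_{22}\|_F^2$. Hence every $\mathcal P_k$ is nondegenerate.

PenC inherits stationary points from all these manifolds, although only $\mathcal P_p=\mathcal S$ belongs to the problem. The following classical computation [6] lets us count them.

**Lemma 1** *Let $B\in\mathbb R^{n\times p}$ have distinct positive singular values. Then $\langle B,\cdot\rangle$ has exactly $\binom pk2^k$ stationary points on $\mathcal P_k$. Moreover,*

$$\phi(X)=\tfrac12\sum_{i=1}^p(n-i)(1-X_{ii})$$

*is a Morse function on $\mathcal S$ with $2^p$ stationary points, and its value at each equals the index. One index is $0$, and the others lie in $[n-p,d]$, where $d=\dim\mathcal S=np-p(p+1)/2$.*

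*Proof* We may assume $B=\binom{\Sigma}{0}$ with $\Sigma$ diagonal. A point $X=\binom{X'}{X''}\in\mathcal P_k$ is stationary exactly when $X^\top B$ and $XB^\top$ are symmetric. These conditions give $X''=0$ and $X'\Sigma^2=\Sigma X'^\top\Sigma=\Sigma^2X'$. So the stationary points are the diagonal matrices in $\mathcal P_k$.

For $\phi$, put $w_i=(n-i)/2$ and let $X$ have diagonal $s\in\{\pm1\}^p$. In the tangent direction $X\Omega+\binom0Z$, with $\Omega$ skew-symmetric, the Riemannian Hessian is

$$\sum_{i<j}(w_is_i+w_js_j)\Omega_{ij}^2+\sum_iw_is_i\|Z_i\|^2,$$

where $Z_i$ is the $i$-th column of $Z$. For $i<j$, the coefficient $w_is_i+w_js_j$ has the sign of $s_i$. The index is therefore $\sum_{s_i=-1}(n-i)=\phi(X)$. ∎

## 3 Model Analysis

We first show that passing a level of strict saddles can at most halve the cup length. Write $A_c=\{X\in\mathcal B_K:g(X)<c\}$.

**Lemma 2** *Let $g$ be $C^2$ and satisfy (E3). Suppose its stationary points with value $c$ are finitely many strict saddles. Then $\mathrm{cup}(A_{c+\varepsilon})\ge\lfloor\mathrm{cup}(A_c)/2\rfloor$ for all small $\varepsilon>0$.*

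*Proof* At one of these saddles, take centered orthogonal coordinates $(t,y)$ with the $t$-axis in a direction of negative curvature. Choose $\delta>0$ and then $r>0$ so that $g_{tt}<0$ on the closure of $O=\{|t|<\delta,\ |y|<r\}$, and $g(\pm\delta,y)<c$ for $|y|\le r$. Set

$$O_\pm=\{(t,y)\in O:\ g(s,y)<c\text{ for all }s\text{ between }t\text{ and }\pm\delta\text{, inclusive}\}.$$

These sets are open. They are contractible: move $t$ linearly to a fixed value close to $\pm\delta$, and then move $y$ to $0$. By concavity, $\{s\in[-\delta,\delta]:g(s,y)\ge c\}$ is an interval or is empty, so $O\cap A_c=O_+\cup O_-$. On a union of two contractible open sets, the product of any two positive-degree classes vanishes.

Now let $O$ denote a disjoint union of such boxes, one for each saddle. By the Mayer–Vietoris sequence, every product $\alpha\alpha'$ of positive-degree classes of $A_c$ extends to $A_c\cup O$.

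The time-one map of the descent flow sends $\{g\le c\}$ into the open set $A_c\cup O$. By compactness it also sends $A_{c+\varepsilon}$ there for small $\varepsilon$. On $A_c$ it is homotopic to the inclusion. Pulling back by this map extends $\alpha\alpha'$ to $A_{c+\varepsilon}$.

Finally, if $\alpha_1\cdots\alpha_l\ne0$ on $A_c$, extend the $\lfloor l/2\rfloor$ classes $\alpha_1\alpha_2,\ \alpha_3\alpha_4,\dots$. The product of the extensions is nonzero, because its restriction is. ∎

**Theorem 1** *Every exact penalty has an infeasible stationary point. A second-order exact penalty has at least $\lfloor\log_2p\rfloor+1$ of them. An exact penalty whose infeasible stationary points are nondegenerate has at least $2^p-1$.*

*Proof* We may assume there are finitely many. By (E2), there is a regular value $c_0>\max_{\mathcal S}g$ such that $\{g\le c_0\}$ consists of full-rank matrices. The map $\mathrm{orth}$ retracts this set and $A_{c_0}$ onto $\mathcal S$. Thus $H^*(\mathcal S)$ injects into the cohomology ring of each.

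Let $c_1<\dots<c_m$ be the stationary values above $c_0$. They belong to infeasible points only. Suppose these points are strict saddles. If $[c,c')$ contains no stationary value, the descent flow carries every compact subset of $A_{c'}$ into $A_c$, so the two sets have the same cohomology ring. Applying (T1) and then Lemma 2 at each $c_i$ gives

$$0=\mathrm{cup}(\mathcal B_K)\ge\lfloor p/2^m\rfloor .$$

Hence $2^m>p$, which proves the second claim. It also proves the first, since the strict saddle hypothesis is vacuous when there are no infeasible stationary points.

In the nondegenerate case, (T2) bounds the number of points below by

$$\dim H_*(\mathcal B_K,\{g\le c_0\})=\dim H_*(\{g\le c_0\})-1\ge2^p-1.\qquad∎$$

We next count the stationary points of PenC itself. Let $C_1=\max\tilde h-\min\tilde h$ and $M_2=\max\|\nabla\tilde h\|_F$, both over $\mathcal B_K$.

**Theorem 2** *Let $\beta>\max\{4C_1,\ KM_2/(K^2-p)\}$. Then PenC has at least $p$ infeasible stationary points, and at least $3^p-2^p$ if they are nondegenerate. For almost every linear $f$ and all sufficiently large $\beta$, there are exactly $3^p-2^p$, all nondegenerate.*

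*Proof* On $\partial\mathcal B_K$ we have $\langle\nabla P_0,X\rangle=4P_0+K^2-p$. Hence $P_0$ and $h$ both satisfy (E3).

Assume there are finitely many infeasible stationary points. Subtracting a constant from $h/\beta$ gives a function $\bar h$ with $|\bar h-P_0|<\frac18-2\varepsilon$ for some $\varepsilon>0$. For $0\le j\le p$, choose a regular value $c_j$ of $\bar h$ within $\varepsilon$ of $\frac j4+\frac18$. Then

$$\{P_0\le\tfrac j4+\varepsilon\}\subset\{\bar h\le c_j\}\subset\{P_0\le\tfrac{j+1}4-\varepsilon\},$$

and the composite inclusion is a homotopy equivalence. Using these inclusions for $j$ and $j-1$, together with (T2) for $P_0$, we obtain

$$\dim H_*(\{\bar h\le c_j\},\{\bar h\le c_{j-1}\})\ge\dim H_*(\mathcal P_{p-j}),\qquad 1\le j\le p.$$

The group $\{\pm1\}^n$ acts on $\mathcal P_k$ by $X_{il}\mapsto s_is_lX_{il}$, and it fixes exactly the diagonal matrices. By (T3), $\dim H_*(\mathcal P_k)\ge\binom pk2^k$. All points with $\bar h>c_0$ are infeasible. Both lower bounds now follow from (T2), since $\sum_{k<p}\binom pk2^k=3^p-2^p$.

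For almost every $B$, the singular values are distinct and positive, and by Sard's theorem $f=\langle B,\cdot\rangle$ is a Morse function on each $\mathcal P_k$. For large $\beta$, the stationary points of $P_0+\tilde h/\beta$ lie near these manifolds. Eliminating the normal variables by the implicit function theorem leaves a function on $\mathcal P_k$ equal to $\text{const}+f/\beta+O(\beta^{-2})$ in $C^2$. Its stationary points are nondegenerate and correspond to those of $f|_{\mathcal P_k}$. Lemma 1 gives the count. ∎

## 4 A Penalty with One Infeasible Stationary Point

All our constructions start from a function that does not involve $f$.

**Definition 2** *An infeasibility measure is a smooth function $P\ge0$ on $\mathcal B_K$ that vanishes exactly on $\mathcal S$, has a positive definite Hessian on the normal spaces of $\mathcal S$, and satisfies $\langle\nabla P(X),X\rangle>0$ on $\partial\mathcal B_K$.*

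**Lemma 3** *Let $P$ be an infeasibility measure. For every sufficiently large $\beta$ there is a positive $C^2$ function $b$, equal to $\beta$ near $\mathcal S$, such that $h_b$ is an exact penalty. The functions $h_b$ and $P$ have the same infeasible stationary points, and near them $h_b$ is a positive constant multiple of $P$.*

*Proof* Let $V=\nabla P_0$. Near $\mathcal S$, write $X=\mathrm{orth}(X)+Z$. Then $Z$ is normal to $\mathcal S$, $V=2Z+O(\|Z\|_F^2)$, and $P_0$ is comparable to $\|Z\|_F^2$. On $\mathcal S$, the gradient $\nabla\tilde h$ is the Riemannian gradient of $f$, so it is tangent. Hence there are $\delta,a>0$ such that $\{P_0\le3\delta\}$ lies in the interior of $\mathcal B_K$ and, on this set,

$$\|V\|_F^2\ge aP_0,\qquad\langle\nabla P,V\rangle\ge aP_0,\qquad|\langle\nabla\tilde h,V\rangle|\le P_0/a .$$

Let the cutoff $\chi_1$ increase from $0$ to $1$ on $[\delta,2\delta]$, and let $\chi_2$ decrease from $1$ to $0$ on $[2\delta,3\delta]$. Put

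$$\hat P=\chi_2(P_0)P_0+\kappa\chi_1(P_0)P,\qquad g=\chi_2(P_0)\tilde h+\beta\hat P .$$

The inequality $\langle\nabla\hat P,V\rangle\ge aP_0$ holds on $\{P_0\le2\delta\}$. For large $\kappa$ it also holds on $\{2\delta\le P_0\le3\delta\}$. Thus, for large $\beta$, we have $\langle\nabla g,V\rangle>0$ on $\{0<P_0\le3\delta\}$. On $\{P_0\ge3\delta\}$ we have $g=\beta\kappa P$. This gives the claims about infeasible stationary points and (E3), and it gives (E2) for large $\beta$.

Near $\mathcal S$ we have $g=h$, and on $\mathcal S$ the gradient $\nabla h$ is the Riemannian gradient of $f$. At a feasible stationary point, $\nabla^2h$ therefore preserves the tangent space and acts there as the Riemannian Hessian. On the normal space it is at least $2\beta-\|\nabla^2\tilde h\|$, which is positive for large $\beta$. This proves (E1).

Finally, $b=(g-\tilde h)/P_0$ equals $\beta$ near $\mathcal S$ and is positive for large $\beta$. ∎

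**Theorem 3** *For every $f$, there is an exact penalty $h_b$ whose only infeasible stationary point is $X=0$.*

*Proof* Put $t=\|X\|_F^2/p$ and

$$P(X)=\|X^\top X-tI_p\|_F^2+\tfrac13(t-1)^2(2t+1).$$

This function vanishes on $\mathcal S$, and $3pP\ge\|X^\top X-tI_p\|_F^2+p(t-1)^2=4P_0$. Its gradient is

$$\nabla P=4X\Big(X^\top X-tI_p+\frac{t(t-1)}pI_p\Big).$$

Therefore $\langle\nabla P,X\rangle=4\|X^\top X-tI_p\|_F^2+4t^2(t-1)>0$ for $t>1$, and $P$ is an infeasibility measure.

At a stationary point of rank $k\ge1$, every nonzero squared singular value equals $t+t(1-t)/p$. Their sum is $pt$, so $p/k=1+(1-t)/p$. If $k<p$, the left side exceeds $1+1/p$, which is impossible. If $k=p$, then $t=1$ and $X\in\mathcal S$. Lemma 3 completes the proof. ∎

The Hessian of this $P$ vanishes at $0$, so the penalty is not second-order exact.

## 5 Penalties with Few Strict Saddles

In this section $p\ge3$, $n\ge p+3$ and $q=np-2$, so that $d\le q-4$. We first give a criterion for replacing all the stationary points in a ball by one strict saddle. We then build a function whose infeasible stationary points lie in logarithmically many balls that meet the criterion.

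### 5.1 A Model Saddle

Let $\sigma:S^q\to\mathbb R$ be smooth, with $0$ as a regular value. On $\mathbb R\times\mathbb R^{q+1}$ define the smooth function

$$G_\sigma(t,y)=-t^2+e^{-1/|y|^2}\sigma(y/|y|),\qquad\text{and put}\quad U_\sigma=S^{q+1}\cap\{G_\sigma\ge0\}.$$

The vector field $\mathcal E(t,y)=(t,|y|^2y)$ points outward on every sphere about $0$ and satisfies $\mathcal EG_\sigma=2G_\sigma$. A stationary point therefore has $G_\sigma=0$ and $t=0$. Since $0$ is a regular value of $\sigma$, the origin is the only stationary point, and it is a strict saddle. It also follows that $0$ is a regular value of $G_\sigma|_{S^{q+1}}$.

The next lemma adapts the coning construction of Takens [17] to this model.

**Lemma 4** *Let $F$ be smooth on the unit ball of $\mathbb R^{q+2}$, and let $F_0=F|_{S^{q+1}}$. Suppose that $\{F_0\ge0\}=U_\sigma$, and that $F$ times its outward derivative is positive at every stationary point of $F_0$. Then $F$ agrees near $S^{q+1}$ with a smooth function whose only stationary point in the ball is a strict saddle.*

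*Proof* The flow of $\mathcal E$ gives coordinates $(\zeta,s)\in S^{q+1}\times(-\infty,0]$ on the punctured ball, in which $G_\sigma=e^{2s}G_\sigma(\zeta)$. On the sphere, $F_0$ and $G_\sigma$ have the same sign and have $0$ as a regular value. Thus $F_0=\lambda G_\sigma$ there, with $\lambda$ smooth and positive.

Consider the field $V=\nabla_\zeta F_0+\varepsilon F\partial_s$. At $s=0$,

$$VF=|\nabla_\zeta F_0|^2+\varepsilon F\partial_sF,\qquad V(e^{2s}F_0)=|\nabla_\zeta F_0|^2+2\varepsilon F_0^2 .$$

By the hypothesis and compactness, both are positive for small $\varepsilon>0$. They remain positive on some collar $-3\delta\le s\le0$.

Take a cutoff $\chi_0$ that equals $1$ for $s\ge-3\delta$, vanishes for very negative $s$, and satisfies $|\chi_0'\log\lambda|<2$. Put $\hat G=\lambda(\zeta)^{\chi_0(s)}G_\sigma$. Where $\hat G\neq0$, we have $\partial_s\hat G=(2+\chi_0'\log\lambda)\hat G\ne0$. Where $\hat G=0$, its gradient is a positive multiple of $\nabla G_\sigma$. So the origin is its only stationary point. On the collar, $\hat G=e^{2s}F_0$.

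Let $\chi_1$ increase from $0$ to $1$ on $[-3\delta,-2\delta]$, and let $\chi_2$ decrease from $1$ to $0$ on $[-2\delta,-\delta]$. Define

$$\hat F=\chi_1(s)F+\kappa\chi_2(s)\hat G,\qquad\kappa>0 .$$

For $s\le-3\delta$ this is $\kappa\hat G$. For $-3\delta\le s\le-2\delta$,

$$V\hat F=\chi_1VF+\varepsilon\chi_1'F^2+\kappa V\hat G>0 .$$

For $s\ge-2\delta$, we have $V\hat F=VF+O(\kappa)>0$ when $\kappa$ is small. Hence $\hat F$ is the required function. ∎

We now identify domains that can be moved into the form $U_\sigma$.

**Lemma 5** *Let $U\subset S^{q+1}$ be a domain with nonempty simply connected boundary. Suppose $U$ is $(2k-q)$-connected and is homotopy equivalent to a compact polyhedron of dimension at most $k\le q-3$. Then $U$ is ambient isotopic to some $U_\sigma$.*

*Proof* By van Kampen's theorem, $U$ is simply connected. Use the chart $(\zeta,t)\mapsto(t,\sqrt{1-t^2}\,\zeta)$, and identify $S^q$ minus a point with $\mathbb R^q$. After an isotopy, $U\subset\mathbb R^q\times(-1,1)$.

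Take a homotopy equivalence from the given polyhedron to $\operatorname{int}U$, piecewise linear and in general position. Its singular set has dimension at most $2k-q-1$. Lemma 8 in Appendix A gives a polyhedron $Y\subset\operatorname{int}U$, of dimension at most $k$, whose inclusion is a homotopy equivalence.

Perturb the vertices of $Y$ slightly, so that the projection $\mathrm{pr}:Y\to\mathbb R^q$ has a singular set of dimension at most $2k-q$. A second application of Lemma 8 gives a polyhedron $Y'\subset\mathbb R^q$, of dimension at most $k$, that contains $\mathrm{pr}(Y)$ and for which $\mathrm{pr}:Y\to Y'$ is a homotopy equivalence.

Let $N'$ be a smooth regular neighborhood of $Y'$. Write $N'=\{\sigma\ge0\}\subset S^q$, with $0$ a regular value of $\sigma$. In the chart,

$$U_\sigma=\{(\zeta,t):\ t^2e^{1/(1-t^2)}\le\sigma(\zeta)\}.$$

This domain deformation retracts onto $N'$. Its boundary is the double of $N'$, which is simply connected by (T6). After multiplying $\sigma$ by a large constant, we have $Y\subset\operatorname{int}U_\sigma$. This inclusion is a homotopy equivalence, because $\mathrm{pr}:Y\to N'$ is one.

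Choose a smooth regular neighborhood $N$ of $Y$ in the interior of $U\cap U_\sigma$. The cobordism $U\setminus\operatorname{int}N$ has simply connected ends, and it is simply connected by van Kampen's theorem. By excision, its integral homology relative to $\partial N$ is $H_*(U,N;\mathbb Z)=0$. By (T5) it is a product, so $U$ is ambient isotopic to $N$. The same argument applies to $U_\sigma$. ∎

### 5.2 Construction Framework

**Two spare coordinates.** For $X\in\mathcal S$ and $s\in[0,1]$, multiply the second column by $e^{sX_{11}}$, the third column by $e^{sX_{21}}$, and then the entries $X_{11},X_{21}$ by $1-s$. For $s>0$, the original two entries can be recovered smoothly from the column norms. So this is an isotopy of embeddings. It moves $\mathcal S$ onto a manifold $M\subset\mathbb R^q\times\{0\}$. We regard the function $\phi$ of Lemma 1 as a function on $M$, and write points of $\mathbb R^q\times\mathbb R^2$ as $z=(x,u,v)$.

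**Extension of $\phi$.** Put $L=3d+3$. Choose a smooth $\tau\ge0$ on $\mathbb R^q$ with two properties:

- $\{\tau\le L\}$ is a tubular neighborhood of $M$, on which $\tau$ is a positive constant multiple of $\operatorname{dist}(\cdot,M)^2$;
- $\tau=|x|^2$ for large $|x|$.

Let $\pi$ be the projection of this tube onto $M$. Take a cutoff $\chi$ equal to $1$ on $[0,d+1]$ and to $0$ on $[L-1,\infty)$, with $|\chi'|<1/d$. Set

$$\psi_0=\tau+\chi(\tau)\,\phi\circ\pi .$$

Since $0\le\phi\le d$, this function has a positive derivative along normal rays in the tube, off $M$. Its stationary points in the tube are thus those of $\phi$. They are nondegenerate and keep their values and indices. The set $\{\psi_0\le d+1\}$ lies in the tube.

**Dyadic groups.** Define

$$m=\Big\lfloor\log_2\frac d{n-p}\Big\rfloor+1,\qquad a_i=2^{i-1}(n-p),\qquad\bar a_i=\min\{2a_i-1,d\},\qquad 1\le i\le m.\tag{5.1}$$

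The disjoint intervals $J_i=[a_i-\frac14,\bar a_i+\frac14]$ contain all the nonzero stationary values of $\phi$. Put $\psi=\theta\circ\psi_0$, with one of two choices of $\theta$.

- **(N)** $\theta$ is the identity.
- **(S)** $\theta$ is smooth and is the identity outside $(1,d+1)$. It equals a constant $c_i$ on each $J_i$, and $\theta'>0$ elsewhere. Just outside $J_i$, we require $|\theta-c_i|=e^{-1/\operatorname{dist}(\cdot,J_i)}$.

In both cases $\psi\ge0$, and $\psi=\tau$ where $\tau\ge L-1$. Let $E\subset\mathbb R^q$ be a closed ball about $0$ with the tube in its interior. Fix $R$ larger than $\sup|\psi-\tau|$, $\sup\big|\psi-|x|^2\big|$ and $1+\max_E\sqrt\psi$.

**Lemma 6** *There are $v_-<0$ and a smooth function $F$ on $\mathbb R^{q+2}$ with the following properties.*

1. *$\langle\nabla F(z),z\rangle=2|z|^2+O(1)$.*
2. *The stationary points of $F$ are a nondegenerate manifold $M\times\{(0,v_-)\}$ of local minimizers, and the points $(x,0,0)$ with $\nabla\psi(x)=0$ and $1<\psi(x)<d+1$.*
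3. *$F=\psi(x)+u^2-v^2$ on the open set*
$$\mathcal O=\{|v|<R,\ \ \psi+u^2-v^2>\tfrac12\}\cap\{\tau<L-1\ \text{ or }\ v>1\}.$$

*Proof* Choose smooth functions of one variable as follows.

- $w(v)=-v^2$ for $|v|\le R+2$, and $w(v)=v^2$ for large $|v|$. Apart from $0$, its only stationary points are nondegenerate minimizers $v_-<0<v_+$, with $w(v_-)<w(v_+)$.
- The cutoffs $\lambda_\pm$ equal $0$ for $\pm v\le R$ and $1$ for $\pm v\ge R+2$, with $|\lambda_\pm'|\le1$.
- $\omega(v)=e^{-1/(1-v)}$ for $v<1$, and $\omega(v)=0$ otherwise.
- $\gamma$ is nondecreasing, vanishes on $[0,L-1]$, and equals a constant $\Gamma$ on $[L,\infty)$. Here $\Gamma$ is so large that $w'+\Gamma\omega'<0$ for $v<1$.

Define

$$F=u^2+w(v)+\psi+\lambda_-(v)(\tau-\psi)+\lambda_+(v)(|x|^2-\psi)+\gamma(\tau)\omega(v).$$

Properties 1 and 3 follow directly. Stationary points have $u=0$, and there are three regions to examine.

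- If $v<1$ and $\tau\ge L$, then $\partial_vF=w'+\Gamma\omega'<0$.
- If $v<1$ and $L-1\le\tau\le L$, then $\nabla_xF=(1+\gamma'\omega)\nabla\tau\ne0$.
- If $v\ge1$ or $\tau\le L-1$, the last term of $F$ has zero gradient. By the choice of $R$, $\partial_vF$ has the sign of $w'$. Hence $v$ is $v_-$, $0$ or $v_+$, where $\nabla_xF$ equals $\nabla\tau$, $\nabla\psi$ or $2x$, respectively.

We obtain the points listed in property 2 and two others. One is the local minimizer $(0,0,v_+)$. The other is a saddle of index one at level $0$, lying over the minimizer of $\phi$.

The two descending trajectories of this saddle enter $\{v>0\}$ and $\{v<0\}$. They stay there, because $F\ge0$ on $\{v=0\}$. So exactly one of them ends at $(0,0,v_+)$. Apply (T4) on $\{w(v_-)+\varepsilon\le F\le\frac12\}$, with $\varepsilon$ small. This removes the two extra points and preserves properties 1 and 3. ∎

### 5.3 Merging the Stationary Points

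We now use choice (S). Apart from the local minimizers, the stationary set of $F$ consists of the sets $Z_i=\psi_0^{-1}(J_i)\times\{(0,0)\}$, at the levels $c_i$.

**Lemma 7** *There are disjoint smoothly embedded closed balls $\mathcal D_i$ that contain $Z_i$ in their interiors and contain no other stationary points, with the following properties.*

1. *At every stationary point of $F|_{\partial\mathcal D_i}$, the product of $F-c_i$ and the outward derivative of $F$ is positive.*
2. *The domain $\partial\mathcal D_i\cap\{F\ge c_i\}$ satisfies the hypotheses of Lemma 5 with $k=q-a_i$.*

*Proof* We drop the index $i$.

*The ball.* By the choice of $\theta$, the functions $\ell_\pm=\sqrt{\max\{\pm(\psi-c),0\}}$ are smooth. Use coordinates $(x,\xi,\eta)$, where $\xi=u-\ell_-(x)$ and $\eta=v-\ell_+(x)$. On $\mathcal O$,

$$F-c=\xi(2\ell_-+\xi)-\eta(2\ell_++\eta).\tag{5.2}$$

Let $\rho\ge0$ be a smooth convex radial function that vanishes exactly on $E$. Put

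$$\mathcal D=\{\rho(x)+\xi^2+\eta^2\le\varepsilon^2\},\qquad E'=\{\rho\le\varepsilon^2\}.$$

In the new coordinates $\mathcal D$ is a smooth convex body, so it is a ball. As $\varepsilon\to0$, it shrinks to the disc $\{x\in E,\ \xi=\eta=0\}$. This disc lies in $\mathcal O\cap\{F=c\}$, because $c>1$, $\ell_+<R$ on $E$, and $\ell_+>1$ wherever $\tau\ge L-1$. For small $\varepsilon$, the balls therefore lie in $\mathcal O$, are disjoint, and contain exactly the required stationary points.

We also take $\varepsilon$ so small that $\psi_0$ is within distance less than $\frac14$ of $J$ wherever $0<\ell_\pm\le2\varepsilon$. At such points $\nabla\ell_\pm\ne0$, and $\rho$ vanishes nearby.

*Property 1.* A stationary point of $F|_{\partial\mathcal D}$ has a multiplier $\mu$ with

$$\ell_-+\xi=\mu\xi,\qquad-\ell_+-\eta=\mu\eta,\qquad2\xi\nabla\ell_--2\eta\nabla\ell_+=\mu\nabla\rho .$$

The outward derivative has the sign of $\mu$, so we must show $(F-c)\mu>0$.

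If $\ell_+=\ell_-=0$, then $\rho=0$, $\mu=\pm1$ and $F-c=\mu\varepsilon^2$.

If $\ell_+>0$, then $\ell_-$ vanishes nearby, and the second equation gives $\eta\ne0$. The third equation then excludes $\ell_+\le2\varepsilon$. So $\ell_+>2|\eta|$, and $\mu=-1-\ell_+/\eta$ has the sign of $-\eta$ and modulus greater than $1$. The first equation gives $\xi=0$. By (5.2), $F-c$ also has the sign of $-\eta$.

The case $\ell_->0$ is symmetric. There $\eta=0$, and both $\mu$ and $F-c$ have the sign of $\xi$.

In particular, $c$ is a regular value of $F|_{\partial\mathcal D}$, so $U=\partial\mathcal D\cap\{F\ge c\}$ is a domain.

*The shape of $U$.* Let

$$T^-=\{\ell_-\ge\varepsilon/2\},\qquad T^+=\{\ell_+\le\varepsilon/2\},\qquad W=T^+\setminus\operatorname{int}T^- .$$

The sets $T^\pm$ are regular sublevel sets of $\psi_0$. The stationary points of $\psi_0$ in $W$ have indices in $[a,\bar a]$.

Over $x\in\operatorname{int}E'$, the fiber of $\partial\mathcal D$ is a circle of radius $r=\sqrt{\varepsilon^2-\rho(x)}$, and $r=\varepsilon$ unless $\ell_+>2\varepsilon$. On this circle,

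$$F-c=\begin{cases}r^2-2\ell_+\eta-2\eta^2&\text{if }\ell_-=0,\\ 2\xi^2+2\ell_-\xi-r^2&\text{if }\ell_+=0.\end{cases}$$

The first expression is concave in $\eta$ and positive at $\eta=0$. The second is convex in $\xi$ and negative at $\xi=0$. Thus, along each quarter circle from the $\xi$-axis to the $\eta$-axis, $F-c$ has at most one zero, and it is positive before that zero and negative after it. On the axes its signs are as follows.

| $(\xi,\eta)$ | $(r,0)$ | $(0,r)$ | $(-r,0)$ | $(0,-r)$ |
|---|---|---|---|---|
| sign of $F-c$ | $+$ | $-$ | that of $r-2\ell_-$ | that of $2\ell_+-r$ |

Over $\partial E'$ the circle shrinks to a point, where $F=c$. Taking the quadrants in counterclockwise order, we see that $\partial U$ consists of four sheets, glued as

$$\partial U\cong E'\ \cup_{\partial E'}\ (E'\setminus\operatorname{int}T^-)\ \cup_{\partial T^-}\ W\ \cup_{\partial T^+}\ T^+ .\tag{5.3}$$

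*Property 2.* Each $T^\pm$ is obtained from a $q$-ball by attaching handles with indices in $[3,q-4]$. Hence $T^\pm$, $\partial T^\pm$ and $W$ are simply connected. Van Kampen's theorem shows in turn that $E'\setminus\operatorname{int}T^-$, the space (5.3), and $U$ are simply connected.

Put $U_1=U\cap\{\xi\ge0\}$ and $U_2=U\cap\{\xi\le0\}$. Sliding points along their arcs to $\eta=0$ shows that projection to $x$ gives homotopy equivalences

$$U_1\to E',\qquad U_2\to E'\setminus\operatorname{int}T^- .$$

The projection also maps $U_1\cap U_2$ homeomorphically onto $E'\setminus\operatorname{int}T^+$. We use Čech cohomology, which satisfies excision for compact pairs and agrees with singular cohomology on manifolds. With arbitrary coefficients,

$$\tilde H^*(U)\cong H^*(U,U_1)\cong H^*(U_2,U_1\cap U_2)\cong H^*(W,\partial T^+).$$

The function $-\psi_0$ builds $W$ from $\partial T^+$ with handles of indices in $[q-\bar a,q-a]$. So these groups vanish outside that range. By universal coefficients, the reduced integral homology of $U$ lies in the same range and is free in degree $k=q-a$.

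By (T7), $U$ is homotopy equivalent to a compact polyhedron of dimension at most $k$, and $k\le q-3$ since $a\ge n-p\ge3$. By the Hurewicz theorem, $U$ is $(q-\bar a-1)$-connected. Finally, the dyadic choice $\bar a\le2a-1$ gives

$$q-\bar a-1\ge q-2a=2k-q.\qquad∎$$

**Theorem 4** *Let $p\ge3$ and $n\ge p+3$. For every $f$, there is a second-order exact penalty $h_b$ with exactly*

$$m=\Big\lfloor\log_2\Big(p+\frac{p(p-1)}{2(n-p)}\Big)\Big\rfloor+1$$

*infeasible stationary points. There is also a second-order exact penalty $h_b$ with exactly $2^p-1$ infeasible stationary points, all nondegenerate. In both cases these points do not depend on $f$.*

*Proof* Since $d=p(n-p)+p(p-1)/2$, this $m$ agrees with (5.1).

Take $F$ from Lemma 6 with choice (S). An ambient isotopy of a sphere extends to the ball it bounds. By Lemmas 7 and 5, we can therefore identify each $\mathcal D_i$ with the unit ball so that $\partial\mathcal D_i\cap\{F\ge c_i\}$ becomes some $U_\sigma$. Apply Lemma 4 to $F-c_i$ in each ball. The stationary points of the modified $F$ are $M\times\{(0,v_-)\}$ and $m$ strict saddles.

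With choice (N), no modification is needed. By Lemmas 1 and 6, the stationary points other than the local minimizers are $2^p-1$ nondegenerate points. Each is a strict saddle, because $F_{vv}=-2$ there.

In either case, $F$ is coercive by property 1 of Lemma 6. It therefore attains its minimum exactly on $M\times\{(0,v_-)\}$. By isotopy extension, some diffeomorphism $\Theta$ of $\mathbb R^{np}$, equal to the identity outside a compact set, takes $\mathcal S$ onto this manifold. The radial derivative of $F\circ\Theta$ is positive outside a compact set.

Let $\Psi$ be a radial diffeomorphism that is the identity near $\mathcal B_{\sqrt p}$ and maps $\mathcal B_K$ onto a ball containing that compact set in its interior. Then

$$P=F\circ\Theta\circ\Psi-\min F$$

is an infeasibility measure with the required saddles. Lemma 3 completes the proof. ∎

**Corollary 1** *Let $p\ge3$ and $n>p(p+1)/2$. For every $f$, the least number of infeasible stationary points of a second-order exact penalty for (1.1) is $\lfloor\log_2p\rfloor+1$.*

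*Proof* Here $n-p>p(p-1)/2\ge3$. The argument of the logarithm in Theorem 4 then lies in $[p,p+1)$, so the upper bound equals the lower bound of Theorem 1. ∎

**Remark 1** For all $p\ge3$ and $n\ge p+3$, Theorems 1 and 4 show that the least number is of order $\log p$. If also $n\ge3p/2$, the two bounds differ by at most one.

## 6 Conclusion

Replacing the orthogonality constraints by a ball constraint always creates infeasible stationary points. Their least number is one without further conditions, logarithmic in $p$ if they must be strict saddles, and exponential in $p$ if they must be nondegenerate. Varying the parameter of PenC away from the Stiefel manifold attains all three minima.

The logarithmic construction is an existence result. It relies on the h-cobordism theorem and gives no formula suitable for computation. It does not cover $p=2$ or $n\le p+2$, and for some $n\le p(p+1)/2$ the exact minimum remains open.

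## Appendix A

The following lemma is the Stallings–Wall embedding argument [18]. We include a proof because we need the resulting polyhedron to contain the image of the given map. The *singular set* of a piecewise linear (PL) map is the closure of the set of points that share their image with another point. A set of negative dimension is empty.

**Lemma 8** *Let $O\subset\mathbb R^e$ be open, and let $Y$ be a compact connected polyhedron of dimension at most $k\le e-3$. Let $j:Y\to O$ be a PL map whose singular set has dimension at most $s\le k-2$. Suppose $Y$ is $s$-connected and $O$ is $(s+1)$-connected. Then there is a compact polyhedron $Y'$ of dimension at most $k$, with $j(Y)\subset Y'\subset O$, such that $j:Y\to Y'$ is a homotopy equivalence.*

*Proof* Let $\Sigma$ be the singular set. If it is empty, take $Y'=j(Y)$. Otherwise $s\ge0$, and we use induction on $s$.

The space $j(Y)$ is obtained by attaching $Y$ to $j(\Sigma)$ along $j|_\Sigma$. The inclusion $\Sigma\subset Y$ is a cofibration, and it is null-homotopic because $Y$ is $s$-connected. Hence $j(Y)\simeq Y\vee Z$, where $Z$ is the mapping cone of $j|_\Sigma:\Sigma\to j(\Sigma)$ and $j$ corresponds to the inclusion of the first summand. We may take $Z$ to be a polyhedron of dimension at most $s+1$.

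Represent $Z\to j(Y)$ by a simplicial map, and let $Y_1\supset j(Y)$ be its simplicial mapping cone. Then $Y\to Y_1$ is a homotopy equivalence, and the added simplices have dimension at most $s+2\le k$.

Since $O$ is $(s+1)$-connected, the inclusion of $j(Y)$ extends to a map $j_1:Y_1\to O$. By general position relative to $j(Y)$ [15, Ch. 5], we can take $j_1$ to be PL, with a singular set of dimension at most

$$(s+2)+k-e\le s-1 .$$

The induction hypothesis, applied to $j_1$, gives the required $Y'$. ∎
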